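# Reinforcement Learning in Drifting MDPs: Separate Minimax Rates for Rewards and Transitions, at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study un-discounted reinforcement learning in communicating Markov decision processes whose rewards and transitions drift. For variation budgets $B_r,B_p$ and maximum diameter $D$, Cheung, Simchi-Levi and Zhu (2020) proved the dynamic regret bound $\tilde O(D(B_r+B_p+1)^{1/4}S^{2/3}A^{1/2}T^{3/4})$. Under the same assumptions, we give an algorithm whose regret is governed by how well the rewards and the transitions can each be approximated by piecewise polynomials of time. It knows neither the diameter, nor the budgets, nor the smoothness. For the usual budgets its leading terms are $(SAB_r)^{1/3}T^{2/3}+(D^2SAB_p)^{1/3}T^{2/3}$, so reward drift is charged at the bandit rate, with no diameter factor. If the $k$-th order variation is bounded, the exponent drops to $(k+1)/(2k+1)$. For long horizons, both leading terms are optimal in all parameters, up to logarithms, at every order.

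## 1 Introduction

A decision-maker (DM) controls an unknown Markov decision process (MDP) for $T$ steps while the MDP changes. She observes only the outcomes of her own actions. Four features make it hard to track such an environment at the best possible rate.

- **No resets.** Each action determines where the next one is taken, and moving between states can take $D$ steps.
- **Two kinds of drift.** A reward error is paid once. A transition error affects up to $D$ later rewards. The two should therefore be forgotten at different speeds.
- **Trends.** Drift is often smooth, and old data should then be extrapolated.
- **No side information.** The DM does not know the diameter, the amount of drift or its smoothness.

Cheung et al. (2020) obtained a $T^{3/4}$ bound by widening the confidence regions of a sliding-window algorithm. Wei and Luo (2021) reached $T^{2/3}$ when the diameter or the budget is known. Both bounds depend on the sum $B=B_r+B_p$, and neither benefits from trends. We address all four features with one algorithm.

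| | Leading terms of the dynamic regret | Must know |
|---|---|---|
| Cheung et al. (2020) | $DS^{2/3}A^{1/2}B^{1/4}T^{3/4}$ | nothing |
| Wei and Luo (2021) | $DS^{2/3}A^{1/3}B^{1/3}T^{2/3}$ | $D$ or $B$ |
| Wei and Luo (2021) | order $B^{1/3}T^{2/3}+T^{3/4}$ | nothing |
| **This paper**, first order | $(SAB_r)^{1/3}T^{2/3}+(D^2SAB_p)^{1/3}T^{2/3}$ | nothing |
| **This paper**, orders $k,k'$ | $\mathsf R_k(B_r^{(k)},1)+\mathsf R_{k'}(B_p^{(k')},D)$ | nothing |

*Table 1. Logarithms are omitted. The budgets $B^{(k)}$ are defined in Section 2.*

Here and below,
$$\mathsf R_k(V,v)=\big(v^{k+1}(SA)^k\,V\,T^{k+1}\big)^{1/(2k+1)}.$$

### 1.1 Summary of Main Contributions

- We design the Anchored Two-stream Extrapolation (`ATE`) algorithm. It competes with the best piecewise polynomial description of the rewards and, separately, of the transitions (Theorem 1).
- We deduce the last two rows of Table 1, simultaneously for all orders (Corollary 1). The remainder term is $\tilde O(D^4S^3\sqrt{A(1+B)T})$.
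- We prove lower bounds that match both leading terms (Theorem 2). This determines the minimax regret for long horizons as a function of the two budgets.

## 2 Problem Formulation

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for maximum and minimum. Rounding down and up to a power of two is written $\lfloor x\rfloor_2$ and $\lceil x\rceil_2$. Fix $\delta\in(0,1)$ and let $\iota=\lceil C_0\log(SAT/\delta)\rceil$, where $C_0$ is a large absolute constant. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C\iota^Cb$ for an absolute constant $C$. Let $K=\lceil\log_2T\rceil$. A *polynomial* always has degree less than $K$.

For $x=(r,p)\in\mathbb R\times\mathbb R^S$ and $g\in\mathbb R^S$, put $|x|=|r|+\|p\|_1$ and $x[g]=r+p\cdot g$. For a family indexed by state-action pairs, $|\cdot|$ is the maximum over pairs.

### 2.2 Learning Protocol

**Model primitives.** The model is that of Cheung et al. (2020). There are $S\ge2$ states, $SA$ state-action pairs and $T\ge2$ steps. The models $\theta_t=(r_t,p_t)$ are fixed in advance. At step $t$ the DM sees $s_t$ and plays a pair $z_t=(s_t,a_t)$. She receives a conditionally 1-sub-Gaussian reward $R_t$ with mean $r_t(z_t)\in[0,1]$ and moves to $s_{t+1}\sim p_t(z_t)$.

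The *diameter* of a model is the maximum, over $s\ne s'$, of the least expected time to reach $s'$ from $s$.

**Assumption 1.** Every $\theta_t$ has diameter at most $D<\infty$.

**Drift.** Let $\nabla^k$ be the $k$-th forward difference in time. The budgets of order $k$ are
$$B_r^{(k)}=T^{k-1}\sum_{t=1}^{T-k}\max_z|\nabla^kr_t(z)|,\qquad B_p^{(k)}=T^{k-1}\sum_{t=1}^{T-k}\max_z\|\nabla^kp_t(z)\|_1 .$$
For $k=1$ these are the usual $B_r$ and $B_p$. They stay bounded when $\theta_t$ is a fixed $C^k$ function of $t/T$.

Let $E^r_N$ be the least $\epsilon$ such that $[T]$ splits into at most $N$ intervals, on each of which every $r_t(z)$ is within $\epsilon$ of a polynomial in $t$. Define $E_N^p$ likewise for $p_t(z)$, using vector-valued polynomials and the $\ell_1$ norm. Put
$$\mathsf G_r=\min_{N\ge1}\big\{\sqrt{SANT}+TE^r_N\big\},\qquad \mathsf G_p=\min_{N\ge1}\big\{\sqrt{DSANT}+DTE^p_N\big\}.$$

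**Dynamic regret.** Let $\rho_t^*$ be the optimal long-run average reward, or *gain*, of $\theta_t$. Then
$$\text{Dyn-Reg}_T=\sum_{t=1}^T\big(\rho_t^*-r_t(z_t)\big).$$
We bound this with high probability. Taking $\delta=1/T$ bounds its expectation.

## 3 Related Works

### 3.1 RL in Stationary MDPs

Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$. Matching leading terms were obtained by Zhang and Ji (2019) and, with variance dependence, by Zamir et al. (2026). We borrow the reference-function method of variance reduction (Sidford et al., 2018; Zhang and Xie, 2023). Our probes explore in the manner of Kearns and Singh (2002). Tarbouriech et al. (2021) estimate the diameter online in the stationary case.

### 3.2 RL in Non-Stationary MDPs

The closest works are those in Table 1. Ortner et al. (2019) obtain $T^{2/3}$ given the variation within each phase. Mao et al. (2020) and Zhou et al. (2020) give the lower bound $\Omega((D^2SAB)^{1/3}T^{2/3})$, which is the first-order transition case of our Theorem 2. Our random schedule of instances and our over-prediction test come from Wei and Luo (2021). Their other test compares rewards with the smallest past prediction, which presumes a nearly constant optimal gain. We replace it.

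### 3.3 Non-Stationary Bandits and Forecasting

Besbes et al. (2014) introduced variation budgets for bandits. Random replays are due to Auer et al. (2019) and Chen et al. (2019). Smooth drift in bandits is studied by Manegueu et al. (2021), Jia et al. (2023) and Suk (2024). The last of these attains the exponent $(\beta+1)/(2\beta+1)$ adaptively on Hölder classes. Higher-order variation is standard in trend estimation (Baby and Wang, 2020). We also use Lepski's (1990) comparison of estimates, the determinant exchange argument of Awerbuch and Kleinberg (2008), and a restart schedule like that of Luby et al. (1993).

## 4 Anchored Two-Stream Extrapolation

### 4.1 Design Challenge: Auditing a Learner That Keeps Learning

Old data can make a good policy look bad, and the DM then stops trying it. The standard remedy is to start a fresh learner at random times, as an *audit*. With trends, the current learner's predictions depend on data it has yet to collect, and an audit changes those data. We must rule out a learner that errs only when it is not audited.

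Separate rates add a second difficulty. An audit that can see a reward change of size $\gamma$ needs about $SA/\gamma^2$ steps. Relearning the transitions to that accuracy takes $D$ times longer. Reward audits must therefore work with transition estimates that may be wrong.

### 4.2 Design Overview

Each epoch starts by learning a coarse model, the *anchor*, with bias vector $\bar h$. We then split every Bellman backup as
$$r+p\cdot h=\big(r+p\cdot(h-\bar h)\big)+p\cdot\bar h .$$
The first part has variance $\tilde O(1)$ along the DM's trajectory, so it can be relearned quickly. The second has variance of order $D$, but it is a scalar that does not involve the rewards. We call them the *fast* and *slow* streams. Each is extrapolated by polynomials and has its own audits and restarts.

### 4.3 Policy Construction

#### 4.3.1 Anchors

For a power of two $d$, let $\kappa(d)=1/(4d^2S)$ and $n_d=600d^4S^3\iota$.

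A *$d$-probe* consists of $16SAn_d$ trials of $2d$ steps. Its length $c(d)$ is proportional to $d^5$. A pair is *finished* once the probe has played it $n_d$ times. Its estimate is the mean of $(R_t,\mathbf e_{s_{t+1}})$ over those plays, where $\mathbf e_s$ is a unit vector. Each trial follows a policy that, under these estimates, maximizes the probability of playing an unfinished pair during the trial. The probe is *complete* if all pairs finish. It *certifies* if, in addition, the estimated model has diameter at most $d/2$.

A *$d$-sweep* runs $(d/d')^5$ consecutive $d'$-probes for each of $d'=1,2,4,\dots,d$ in turn. Let $\bar c(d)$ be its length, rounded up to a power of two.

A *survey* runs sweeps of scales $1,2,4,\dots$ and stops at the first probe that certifies. That probe's estimate is the anchor $\bar\theta=(\bar r,\bar p)$. For the rest of the epoch we set
$$d=\lceil2\operatorname{diam}\bar\theta\rceil_2,\qquad\zeta=1/(dS).$$
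Let $\bar\rho$ and $\bar h\in[0,d/2]^S$ be the anchor's gain and bias, and let $\bar u(z)=\bar p(z)\cdot\bar h$.

A *check* is a $d$-sweep padded to length $\bar c(d)$. It *fails* if its last probe is incomplete, or if some complete $d'$-probe is more than $2\kappa(d')$ from $\bar\theta$.

#### 4.3.2 The two streams

Put $\sigma_z(g)^2=1+S\operatorname{Var}_{\bar p(z)}(g)$ and $\bar\sigma_z^2=d+\operatorname{Var}_{\bar p(z)}(\bar h)$.

| | Stream 1 (fast) | Stream 2 (slow) |
|---|---|---|
| observation | $(R_t,\mathbf e_{s_{t+1}})$ | $\bar h(s_{t+1})$ |
| mean $\mu_t(z)$ | $\theta_t(z)$ | $u_t(z)=p_t(z)\cdot\bar h$ |
| range $\mathcal N(z)$ | $\{x\in[0,1]\times\Delta^S:\lvert x-\bar\theta(z)\rvert\le\zeta/d\}$ | $[\bar u(z)-\zeta,\bar u(z)+\zeta]$ |
| norm $\Vert x\Vert_z$ | $\sup_{\Vert g\Vert_\infty\le2d}\lvert x[g]\rvert/\sigma_z(g)$ | $\lvert x\rvert/\bar\sigma_z$ |
| variance scale $v$ | $1$ | $d$ |

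Here $\Delta^S$ is the probability simplex. For each stream define
$$F(w)=\sqrt{vSAw},\quad m_0=\lceil v/\zeta^2\rceil_2,\quad w_{\min}=\lceil SAm_0\rceil_2,\quad\beta_m=L/\sqrt m .$$
We take $L=C_1\iota^2$ with a large absolute constant $C_1$. A subscript 1 or 2 names the stream when needed. We write $\mathcal N=\prod_z\mathcal N(z)$, and "clip" for projection onto $\mathcal N_2$.

A *candidate* is a pair $(x,u)\in\mathcal N_1\times\mathcal N_2$. If $x=(r,p)$, it stands for the MDP with kernel $p$ and reward $r+u-p\cdot\bar h$. Its gain $\rho(x,u)$ is nondecreasing in $u$. If $\theta_t\in\mathcal N_1$, then $u_t\in\mathcal N_2$ and $\rho_t^*=\rho(\theta_t,u_t)$.

#### 4.3.3 Extrapolation

An *instance* of a stream is a time interval of length $w\ge w_{\min}$ that *controls* some of its steps. It keeps an initially empty list for each pair $z$ and each *level* $m$, where levels are the powers of two in $(m_0,w/(SA)]$. A level-$m$ list is divided into consecutive *batches* of $m$ visits.

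A *basis* is a set of $K$ completed batches $Y_1,\dots,Y_K$ of one list. Let $\operatorname{av}_Y$ denote averaging over the times in $Y$. There are unique polynomials $\ell_i$ with $\operatorname{av}_{Y_{i'}}\ell_i=\mathbf 1[i=i']$ (Appendix B). The basis *covers* a later time $t$ if $|\ell_i(t)|\le2$ for all $i$. Its *estimate* of $\mu_t(z)$ is then a point of $\mathcal N(z)$ nearest in $\|\cdot\|_z$ to
$$\sum_{i=1}^K\ell_i(t)\cdot(\text{mean observation in }Y_i).$$

A list is *ready* at $t$ if it has two bases that cover $t$, one lying entirely before the other. A step controlled by the instance is appended to each of its lists for $z_t$ that is not ready.

At time $t$ the instance *reports* a radius $b_t(z)=\beta_m$, where $m$ is the highest ready level for $z$. It also reports the estimate $\hat\mu_t(z)$ of the earlier of the two bases, using a pair of bases that stays covering longest, with fixed tie-breaking. If no level is ready, it reports the anchor's value and $\beta_{m_0}$. A *revision* is a change of the level or basis used for some pair.

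The fast reports are written $(\hat\theta_t,b_{1,t})$ and the slow ones $(\hat u_t,b_{2,t})$. Define
$$u_t^+(z)=\operatorname{clip}\big(\hat u_t(z)+6b_{2,t}(z)\bar\sigma_z\big).$$

#### 4.3.4 Planning

Every fast instance runs inside a slow one, its *parent*. For a fast instance of length $w$, let $\gamma=\sqrt{SA/w}$. Its *plan* at time $t'$ is the candidate
$$\tilde u=\operatorname{clip}(u^+_{t'}+\gamma),\qquad\tilde x\in\arg\max\big\{\rho(x,\tilde u):x\in\mathcal N_1,\ \|x(z)-\hat\theta_{t'}(z)\|_z\le9b_{1,t'}(z)\ \forall z\big\}.$$
It acts greedily for the plan's Bellman equation. We write $\tilde\rho_t$ for the gain of the plan used at step $t$. The instance plans anew at a step $t$ that it controls if any of the following holds:

1. it did not control step $t-1$;
2. it or its parent has had a revision;
3. $|u_t^+(z)-u^+_{t'}(z)|>\gamma$ for some $z$;
4. $\|\hat\theta_t(z)-\hat\theta_{t'}(z)\|_z>3b_{1,t}(z)$ for some $z$.

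#### 4.3.5 Blocks and alarms

A *block* of a stream is an interval whose length $W\ge w_{\min}$ is a power of two. Each dyadic subinterval $J$ with $|J|\ge w_{\min}$ becomes an instance independently with probability $\sqrt{|J|/W}$. Its coin is read when $J$ begins. A step *given* to the block is controlled by the shortest instance containing it. At such a step $t$, the block raises an *alarm* in the following cases.

- **Inconsistency.** Two bases of the block for the same pair, of levels $m,m'$, cover $t$, and their estimates are more than $\beta_m+\beta_{m'}$ apart.
- **Over-prediction.** The sum of $\xi_t$ over the steps given so far exceeds $\Gamma F(W)$, where
$$\xi_{1,t}=\tilde\rho_t-R_t+\bar h(s_t)-u_t^+(z_t),\qquad\xi_{2,t}=u_t^+(z_t)-\bar h(s_t).$$
- **Parent uncertainty** (fast blocks only). The sum of $b_{2,t}(z_t)^2$ over the steps given so far exceeds $SA/d$.

Here $\Gamma=C_2\iota^{C_2}$, with the absolute constant $C_2$ fixed in Appendix D.3.

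> **Algorithm 1 (`ATE`).** Input: the states, the actions, $T$ and $\delta$. Set $i=1$. For epoch $j=1,2,\dots$, until time $T$:
>
> 1. Run a survey.
> 2. Open a slow block of length $W=\bar c(d)\vee\lfloor T/j\rfloor_2$, divided into *cells* of length $\bar c(d)$. When a cell begins, make it a check with probability $q=1\wedge\sqrt{\bar c(d)\,i/T}$. Give the steps of all other cells to the slow block.
> 3. Each slow instance $J$ divides its interval into *rounds*. Put $W_{j'}=w_{\min,1}\vee\lfloor|J|/j'\rfloor_2$. Round $j'$ consists of $\lceil F_1(W_{j'})\rceil$ idle steps and then a fast block of length $W_{j'}$, which is cut short after its first alarm. These lengths count all steps, whether or not $J$ controls them.
> 4. At an idle step controlled by $J$, act greedily for the anchor. Give every other step controlled by $J$ to its current fast block.
> 5. End the epoch early at the end of any cell that contains a slow alarm or a failed check. After a failed check, increase $i$ by one.

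### 4.4 Performance Analysis: The Phantom Model

The following objects are used only in the analysis. Let $d^*=\lceil4D\rceil_2$. Split $[T]$ greedily into $N_c\le1+8(d^*)^2SB$ *calm intervals*, within each of which $\sum|\theta_{t+1}-\theta_t|\le\kappa(d^*)/2$. Set
$$\varepsilon=\big(\mathsf G_r+\mathsf G_p+\sqrt{DSAN_cT}\big)/T.$$

The *slow pieces* are the common refinement of the calm intervals and a partition attaining $\mathsf G_p$. The *fast pieces* refine these further by a partition attaining $\mathsf G_r$. The polynomial approximation error is at most $\varepsilon/D$ for $p_t$ on slow pieces, and at most $\varepsilon$ for $r_t$ on fast pieces. With $v_1^*=1$ and $v_2^*=d^*$, put
$$w^*=v^*SA/\varepsilon^2,\qquad\beta^*=L\varepsilon/\sqrt{v^*}.$$
By the choice of $\varepsilon$, each stream has $O(T/w^*)$ pieces.

A step after a survey is *anchored* if $d\le d^*$ and $\theta_t\in\mathcal N_1$ throughout its calm interval. Otherwise it is *stale*. An instance is *fresh* at an anchored step $t$ if it has length at most $w^*$ and began in the piece of its stream that contains $t$.

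The lemmas and propositions of this paper hold together with probability at least $1-\delta$ (Appendix A.2).

**Lemma 1.**

(a) *Every instance has $\lesssim1$ revisions per pair, and $\sum b_t(z_t)^2\lesssim SA$ over the steps it controls.*

(b) *If a level-$m$ basis covers an anchored step $t$ and lies in the piece containing $t$, its estimate is within $\beta_m\vee\beta^*$ of $\mu_t(z)$. An instance that is fresh at $t$ has $\|\hat\mu_t(z)-\mu_t(z)\|_z\le b_t(z)$ and $b_t(z)\ge\beta^*$.*

The next result answers both difficulties of Section 4.1. Until an alarm, even a misinformed instance reports valid confidence regions for a *phantom* model, and that model is fixed before the audits are drawn.

**Proposition 1.** *Fix a block and an anchored piece, and let $\tau$ be their first common step. There are $\Pi_t\in\mathcal N$, determined by the environment and the history before $\tau$, with the following property. At each step $t$ of the piece that is given to the block and raises no inconsistency alarm, the controlling instance satisfies*
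$$\|\hat\mu_t(z)-\Pi_t(z)\|_z\le6\,(b_t(z)\vee\beta^*)\qquad\text{for all }z.$$

The proofs are in Appendices B and C. We can now state the main result.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, `ATE` satisfies*
$$\text{Dyn-Reg}_T=\tilde O\Big(\mathsf G_r+\mathsf G_p+D^4S^3\sqrt{A(1+B_r+B_p)T}\Big).$$

*Proof sketch.* The full proof is in Appendix D. Random checks keep stale steps rare. Since $\xi_{1,t}+\xi_{2,t}=\tilde\rho_t-R_t$, the alarms control over-prediction. Under-prediction is the loss from replacing the slow truth by its phantom, plus the further loss from replacing the fast truth by its phantom. An audit that finishes without an alarm certifies that the corresponding loss is small on its interval. The phantoms do not depend on the audit's coin, so few intervals with a large loss escape. ∎

**Corollary 1.** *On the same event, for all $k,k'\le K$,*
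$$\text{Dyn-Reg}_T=\tilde O\Big(\mathsf R_k(B_r^{(k)},1)+\mathsf R_{k'}(B_p^{(k')},D)+D^4S^3\sqrt{A(1+B_r+B_p)T}\Big).$$
*Moreover, $B_r\le C_k\big(1+(B_r^{(k)})^{1/k}\big)$ with $C_k$ depending only on $k$, and likewise for $B_p$.*

The proof is in Appendix E.

**Remark 1.** Sinusoidal drift with $\omega\ge1$ cycles has $B^{(k)}=O((2\pi\omega)^k)$. Taking $k=k'=K$ gives regret $\tilde O(\sqrt{\omega T})$ for fixed $D,S,A$. First-order bounds give $\omega^{1/3}T^{2/3}$.

**Remark 2.** The remainder term has a large polynomial factor, so the earlier bounds can be smaller when $T/(1+B)$ is below a polynomial in $D,S,A$. We treat the algorithm's optimization problems as solved exactly and make no claim about running time.

## 5 The Price of Drift: Matching Lower Bounds

**Theorem 2.** *Let $k\ge1$, let $A\ge3$ be an integer with $(S-1)(A-2)\ge32$, and let $D\ge20\log_2S$. Let $v\in\{1,D\}$ and suppose $\sqrt{vSAT}\le\mathsf R_k(V,v)\le T$. Then every algorithm has expected dynamic regret at least $c_k\mathsf R_k(V,v)$ on some environment that satisfies Assumption 1 and has*

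- *$B_r^{(k)}\le V$ and fixed transitions, if $v=1$;*
- *$B_p^{(k)}\le V$ and fixed rewards, if $v=D$.*

*Here $c_k>0$ depends only on $k$.*

The proof is in Appendix F.

**Remark 3.** Fix $k,k'$, and take $S,A,D$ as in Theorem 2. Consider the class $B_r^{(k)}\le V_r$, $B_p^{(k')}\le V_p$, with $V_r,V_p\ge1$. Suppose
$$T\ge V_r^{1/k}(D^8S^6A)^{2k+1}\ \vee\ V_p^{1/k'}(D^8S^6A)^{2k'+1}.$$
Then Theorem 2 applies to both terms, and they dominate the remainder in Corollary 1. The minimax regret of the class is therefore $\tilde\Theta\big(\mathsf R_k(V_r,1)+\mathsf R_{k'}(V_p,D)\big)$, and `ATE` attains it.

## 6 Conclusion

Over long horizons, reward drift and transition drift have separate costs. Each is set by its own smoothness, and only the second involves the diameter. One algorithm attains both without side information. It remains open whether the remainder term can be reduced enough to give optimality at every horizon.

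## Appendix A: Supplementary Details

### A.1 Facts about MDPs

We use two standard facts (Puterman, 1994; Bartlett and Tewari, 2009). Consider a communicating MDP whose rewards lie in an interval of length $R$.

- The equation $\rho+h(s)=\max_a\{r(s,a)+p(s,a)\cdot h\}$ has a solution with $\rho$ the gain and $0\le h\le R\cdot\operatorname{diam}$.
- If some $(\rho',h')$ satisfies this equation up to $\eta$ in every state, then $|\rho'-\rho|\le\eta$.

We also need the following stability property.

**(P)** If $p$ has diameter at most $D'$ and $\max_z\|p(z)-p'(z)\|_1\le1/D'$, then $p'$ has diameter at most $2D'$.

To see this, let $f\in[0,D']^S$ be the optimal hitting times of a target under $p$. Away from the target, $f(s)=1+p(s,a)\cdot f$ for some action $a$, and $|(p'-p)(s,a)\cdot f|\le1/2$. Hence $2f(s)\ge1+p'(s,a)\cdot2f$, so $2f$ bounds the hitting times under $p'$.

By (P), every candidate $(x,u)$ has diameter at most $d$. Its rewards lie in $[-1/2,3/2]$, so it has a bias $h\in[0,2d]^S$. Put $g=h-\bar h$, so that $\|g\|_\infty\le2d$. The Bellman equation reads
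$$\rho(x,u)+h(s)=\max_a\{x(s,a)[g]+u(s,a)\}.$$
The pair $(\bar\rho,\bar h)$ satisfies it up to $2\zeta$, so $|\rho(x,u)-\bar\rho|\le2\zeta$.

Let $\Delta_t\ge0$ be the slack of $z_t$ in this equation, and let $\bar\Delta_t$ be its slack for the anchor. Write $y_t=r_t(z_t)-\bar h(s_t)$ and $P_tf=p_t(z_t)\cdot f$. Then
$$\rho(x,u)-y_t-u(z_t)=\Delta_t+(x-\theta_t)(z_t)[g]+P_tg-g(s_t).\tag{1}$$
At an anchored step, the middle term on the right is at most $4\zeta$ in absolute value. Rearranging (1) gives the first inequality below. Subtracting (1) for the anchor, where $g=0$, gives the second:
$$P_th-h(s_t)\le3,\qquad\big|P_tg-g(s_t)-\bar\Delta_t+\Delta_t\big|\le8\zeta.\tag{2}$$
At such a step, for $\|f\|_\infty\le2d$,
$$|\operatorname{Var}_{p_t(z)}f-\operatorname{Var}_{\bar p(z)}f|\le3(2d)^2\zeta/d=12/S.\tag{3}$$

Finally, the definitions give $F(w)\le\zeta w$ for $w\ge w_{\min}$, and $\zeta w\le2F(w)$ for $w\le w_{\min}$. The fast norm satisfies $\|x\|_z\le2d|x|$. In both streams, $\mathcal N(z)$ has diameter at most $\beta_{m_0}$.

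### A.2 Probabilistic conventions

We use Freedman's (1975) inequality in the following form. Let $X_t$ be martingale differences with $|X_t|\le1/\lambda$. With probability at least $1-e^{-x}$, for all $n$,
$$\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\mathbb E[X_t^2\mid\text{past}]+x/\lambda.\tag{4}$$
Similarly, partial sums of at most $w$ predictably selected 1-sub-Gaussian noises stay below $\sqrt{2w\iota}$, except with probability $e^{-\iota}$. We also use one fact about coins.

**(C)** If coins of bias $q$ are selected before they are read, the first $\lceil\iota/q\rceil$ selected coins are all tails with probability at most $e^{-\iota}$.

These facts are applied to polynomially many sequences in $SAT$, apart from one grid that is paid for in Appendix B. For large $C_0$, all applications hold together with probability at least $1-\delta$. We work on that event. Bounds on sums then hold for every initial segment.

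Consider a block of length $W$. By (4), an interval of length $w\le W$ meets $\lesssim1+\sqrt{w/w'}$ of its instances of length $w'$. The same holds for check cells, because $i\le j$ gives $q\le\sqrt{\bar c(d)/W}$. All instances and cells have length at least $d^2$. This has two consequences.

**(I1)** For dyadic $J$, the sum of $F(|J'|)$ over the block's instances $J'\subseteq J$ is $\lesssim F(|J|)$.

**(I2)** The steps controlled by an instance of length $w$ form $\lesssim\sqrt w/d$ intervals.

### A.3 Variance along the trajectory

Let $U$ be an initial segment of a predictable set of at most $w$ anchored steps of one epoch, where $w\ge d^2$. Take a predictable sequence of candidates, with vectors $h_t$ and $g_t$. Suppose $U$ splits into $M$ intervals, called *runs*, on which the candidate is constant. Write
$$\mathbb X(f)=\sum_{t\in U}\big(P_tf_t-f_t(s_t)\big),\qquad\mathbb V(f)=\sum_{t\in U}\operatorname{Var}_{p_t(z_t)}f_t .$$

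**Lemma 2.**

(a) *$|\mathbb X(h)|\lesssim\sqrt{dw}+dM$ and $\sum_U\bar\sigma_{z_t}^2\lesssim dw+d^2M$.*

(b) *Suppose the actions are greedy for a predictable sequence of candidates that is also constant on the runs, and that $dM+\sqrt w\lesssim\zeta w$. Then $|\mathbb X(g)|\lesssim\sqrt w+dM$ and $\sum_U\sigma_{z_t}(g_t)^2\lesssim w$.*

*Proof.* For predictable $f_t\in[0,4d]^S$ that is constant on runs,
$$\mathbb V(f)=\sum\big(P_tf_t^2-f_t(s_{t+1})^2\big)+\sum\big(f_t(s_{t+1})^2-f_t(s_t)^2\big)+\sum\big(f_t(s_t)^2-(P_tf_t)^2\big).$$
We have $\operatorname{Var}(f^2)\le64d^2\operatorname{Var}f$. So (4) with $\lambda=1/(128d^2)$ bounds the first sum by $\mathbb V(f)/2+128d^2\iota$. The second sum telescopes on each run. Thus
$$\mathbb V(f)\lesssim d^2M+d\sum_U\big(f_t(s_t)-P_tf_t\big)_+.\tag{5}$$

(a) Take $f=2d-h$. By (2) and (5), $\mathbb V(h)\lesssim dw+d^2M$. The sum $\mathbb X(h)$ is a martingale plus telescoping terms of total size $O(dM)$. Apply (4) to both signs with $\lambda=1/(4\sqrt{dw})$. The second claim follows from the bound on $\mathbb V(\bar h)$ and (3).

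(b) First consider the greedy sequence, for which $\Delta_t=0$. Taking $f=g+2d$ in (5) and using (2) gives
$$\mathbb V(g)\lesssim d^2M+d\zeta w\lesssim w/S.$$
Then (4) with $\lambda=1/(4\sqrt w)$ gives $|\mathbb X(g)|\lesssim\sqrt w+dM$. Summing (2) now shows $\sum_U\bar\Delta_t\lesssim\zeta w$.

For any other sequence take $f=2d-g$. By (2), $f_t(s_t)-P_tf_t\le\bar\Delta_t+8\zeta$. So again $\mathbb V(g)\lesssim w/S$, and the same bound on $\mathbb X(g)$ follows. The bound on $\sum\sigma^2$ follows from (3). ∎

## Appendix B: Proof of Lemma 1

**Interpolation.** Order the batches of a basis in time. By multilinearity, the determinant of $(\operatorname{av}_{Y_i}t^a)_{i\le K,\,0\le a<K}$ is an average of Vandermonde determinants at increasing integer times. It therefore lies in $[1,T^{K^2}]$. Hence the $\ell_i$ exist and are unique, and $P=\sum_i\ell_i\operatorname{av}_{Y_i}P$ for every polynomial $P$.

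Each $\ell_i$ has a root in the convex hull of each of the other $K-1$ batches, and these are all its roots. After the last batch, it therefore has constant sign and nondecreasing modulus. In particular, a basis that stops covering never covers again.

**Part (a).** Scan any sequence of batches in time order, starting with the first $K$ as a basis. Suppose the current basis does not cover the first time of the next batch $Y$. Then $|\operatorname{av}_Y\ell_i|>2$ for some $i$. Replace $Y_i$ by $Y$. This more than doubles the absolute determinant, so at most $\Lambda=K+K^3$ batches ever enter the basis.

Suppose a list had $(\Lambda+1)^2$ completed batches. Split them into $\Lambda+1$ consecutive groups of $\Lambda+1$. In a scan of all of them, no batch of some group enters. Hence a basis from earlier groups covers the first time of every batch in that group.

Now scan that group alone. Some batch does not enter, so its first time is also covered by a basis of earlier batches of the group. The list was then ready at that time, and the visit would not have been appended. This is a contradiction, so a level-$m$ list has fewer than $m(\Lambda+1)^2$ entries.

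A revision occurs only when a list completes a batch or stops being ready. This gives $\lesssim1$ revisions per pair.

If $b_t(z_t)=\beta_m$ and $2m$ is a level, step $t$ is appended to the level-$2m$ list. Such steps contribute at most $2L^2(\Lambda+1)^2$ to $\sum b_t(z_t)^2$ for each pair and each $m$. The remaining steps have $m>w/(2SA)$ and contribute at most $2L^2SA$.

**Part (b).** We claim that the total noise of a level-$m$ batch of anchored steps has norm $O(\iota\sqrt m)$.

In the fast stream, the reward noise is at most $\sqrt{2m\iota}$. For a fixed $g$, the variance of $g(s_{t+1})$ is at most $12\sigma_z(g)^2/S$ by (3). So (4), with $x=2S\iota$ and the best admissible $\lambda$, bounds the transition noise by
$$O\big(\sigma_z(g)\sqrt{m\iota}+dS\iota\big)=O\big(\sigma_z(g)\,\iota\sqrt m\big),$$
where we used $m\ge d^2S^2$. Take a union bound over a grid of mesh $1/(ST)$ in $[-2d,2d]^S$. It has at most $e^{S\iota}$ points, since $d\le T$. Rounding to the grid changes the noise and $\sigma_z(g)$ by $O(1)$. In the slow stream, apply (4) to the single vector $\bar h$. This proves the claim.

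On a piece, $\mu_t(z)$ is within $17\varepsilon/\sqrt{v^*}$ of a polynomial in $\|\cdot\|_z$. Indeed, the error is at most $\varepsilon+2d\varepsilon/D$ in the fast stream and $\sqrt d\,\varepsilon/(2D)$ in the slow stream, and $d\le d^*<8D$.

The weights reproduce polynomials and satisfy $\sum_i|\ell_i(t)|\le2K$. Passing to the nearest point of $\mathcal N(z)$ at most doubles the error. So the error is $O(K\iota/\sqrt m+K\varepsilon/\sqrt{v^*})$, which is at most $\beta_m\vee\beta^*$ for large $C_1$.

A fresh instance has $m\le w^*/(SA)$, so $\beta_m\ge\beta^*$. If it reports the anchor's value, use the diameter of $\mathcal N(z)$. ∎

## Appendix C: Proof of Proposition 1

Fix $t$ and $z$, and put $\beta_m'=\beta_m\vee\beta^*$. Consider the block's bases for $z$ that cover $t$. Call one *old* if it lies before $\tau$, and *new* if it lies in $[\tau,t)$. Call an old level-$m$ basis *false* if its estimate is more than $2\beta'_m$ from $\mu_t(z)$.

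Let $\Pi_t(z)$ be the estimate of a false basis of the highest level $n$. If there is no false basis, let $\Pi_t(z)=\mu_t(z)$. This uses only the environment and the history before $\tau$.

We claim that the estimate $x$ of any old or new level-$m$ basis is within $4\beta_m'$ of $\Pi_t(z)$.

- If the basis is false, then $m\le n$. As there is no alarm, the distance is at most $2\beta_m$.
- Otherwise $\|x-\mu_t(z)\|_z\le2\beta'_m$, using Lemma 1(b) for a new basis. This suffices if no false basis exists. If one exists, then
$$2\beta_n'<\|\Pi_t(z)-\mu_t(z)\|_z\le\beta_n+\beta_m+2\beta'_m .$$
Hence $\beta_n<3\beta'_m$, and the distance is at most $\beta_n+\beta_m\le4\beta'_m$.

Of the two ordered bases of a ready list, at least one is old or new. Their estimates differ by at most $2\beta_m$, which gives the bound $6\beta'_m$. If no list is ready, use the diameter of $\mathcal N(z)$. ∎

## Appendix D: Proof of Theorem 1

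Let $c^*=D^5S^4A$. We first prove
$$\text{Dyn-Reg}_T\lesssim\varepsilon T+D^4S^3\varepsilon^2T+\sqrt{c^*N_cT}.\tag{6}$$
This is trivial if $\varepsilon>1/(2d^*S)$. So assume otherwise. Then $w_{\min}\le w^*$ in both streams whenever $d\le d^*$.

A *breakpoint* of a partition is the first step of any of its intervals except the first. For a set $Q$ of steps, let $\nu_1(Q)$ and $\nu_2(Q)$ count the breakpoints of the fast and slow pieces in $Q$. Let $\Sigma(Q)$ count its stale steps. For each stream put
$$\alpha(Q)=\varepsilon|Q|+v^*SA\,\nu(Q)/\varepsilon .$$
Both functions $\alpha_1,\alpha_2$ are deterministic and additive, and $\alpha([T])=O(\varepsilon T)$.

### D.1 The anchors

**Lemma 3.** *Let a $d'$-probe with $d'\le d^*$ lie in a calm interval. The estimate of each finished pair is within $\kappa(d')$ of its value in every model of the interval. If one of those models has diameter at most $d'$, the probe is complete. If $d'=d^*$, it certifies.*

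*Proof.* By the sub-Gaussian bound and a union over sign vectors, the sampling error is at most $3\sqrt{S\iota/n_{d'}}\le\kappa(d')/2$. Drift adds at most $\kappa(d')/2$.

Suppose some pair is unfinished. In a model of diameter at most $d'$, Markov's inequality gives a policy that plays an unfinished pair within $2d'$ steps with probability at least $1/2$. This event depends only on the transitions of finished pairs. Passing to the estimates, and then to the true time-varying model, costs at most $2d'\kappa(d')\le1/4$ in total. So each trial adds a sample to an unfinished pair with probability at least $1/4$. By (4), $16SAn_{d'}$ trials finish all pairs.

For $d'=d^*$, (P) bounds the estimated diameter by $2D\le d^*/2$. ∎

**Lemma 4.** *An epoch inside one calm interval has no stale step and no failed check. If there are $n$ epochs, the number of steps that are stale, or lie in a survey, a check or the last cell of an epoch, is $\lesssim c^*(n+N_c)+\sqrt{c^*N_cT}$.*

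*Proof.* In this proof, breakpoints are those of the calm intervals.

*Calm epochs.* By Lemma 3, the survey stops at a probe of some scale $d'$ with $d\le d'\le d^*$. So all models of the interval are within $\kappa(d)$ of $\bar\theta$. They lie in $\mathcal N_1$ and have diameter at most $d$. Lemma 3 now shows that every check passes. It follows that $i\le N_c$ at all times.

*Surveys and last cells.* Suppose a survey contains $b$ breakpoints and its last sweep has scale $d'>d^*$. The previous sweep had $(d'/2d^*)^5$ probes of scale $d^*$. None certified, so each contains a breakpoint. In all cases, the survey's length and $\bar c(d)$ are therefore $\lesssim c^*(1+b)$, and $d>d^*$ implies $b\ge1$. The total is $\lesssim c^*(n+N_c)$.

*Checks.* When $d\le d^*$ we have $q\lesssim\sqrt{c^*N_c/T}$. By (4), these checks take $\lesssim\sqrt{c^*N_cT}+c^*$ steps. When $d>d^*$, their steps are stale.

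*Stale steps.* Call a cell *exposed* in either of the following cases. Each is known when the cell begins.

- We have $d\le d^*$, and the cell is stale and lies in one calm interval. Some model of that interval is more than $4\kappa(d)$ from $\bar\theta$. So the last probe of a check is incomplete or more than $3\kappa(d)$ from $\bar\theta$.
- We have $d>d^*$, and one of the positions that a check assigns to its $d^*$-probes lies in one calm interval. That probe is complete. If it were within $2\kappa(d^*)$ of $\bar\theta$, (P) would give $\operatorname{diam}\bar\theta\le2D$. But $\operatorname{diam}\bar\theta>d/4\ge2D$.

In both cases a check of the cell fails.

A non-last cell that has stale steps and is not exposed contains at least $1\vee(d/d^*)^5$ breakpoints. Such cells have total length $\lesssim c^*N_c$.

A failed check increases $i$. By (C), the exposed cells with given values $(i,d)$ therefore have total length
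$$\lesssim\bar c(d)/q\le\bar c(d)+\sqrt{\bar c(d)T/i}.$$
Over the pairs $(i,d)$ that occur, $\sum1/i\lesssim1$. Also $\sum\bar c(d)\lesssim c^*N_c$, by $i\le N_c$ when $d\le d^*$ and by the survey bound when $d>d^*$. Cauchy–Schwarz completes the proof. ∎

### D.2 The audits

**Lemma 5.** *Consider a block of length $W$ with $d\le d^*$, and an executed initial segment $Q$ of it. Let $\phi_t\le4\zeta$ vanish on stale steps. Suppose $\phi_t$ is determined by the history before the time $\tau$ of its piece, together with coins that do not belong to this block. Let $\alpha'\ge0$ be deterministic and additive. Suppose every instance $J\subseteq Q$ that lies in one anchored piece and has $|J|\le w^*$ satisfies*
$$\sum_{t\in J}\phi_t\lesssim F(|J|)+\alpha'(J).$$
*Then $\sum_{t\in Q}\phi_t\lesssim F(W)+\alpha(Q)+\alpha'(Q)$.*

*Proof.* Let $\Gamma'\ge8$ be a deterministic factor for which the hypothesis holds. Call a dyadic interval $J$ *heavy* if it lies in one anchored piece, has $|J|\le w^*$, and has $\sum_J\phi_t>\Gamma'(F(|J|)+\alpha'(J))$. No interval of length at most $w_{\min}$ is heavy, since $4\zeta|J|\le8F(|J|)$ there.

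Heaviness is determined before the coin of $J$ is read, and no heavy $J\subseteq Q$ is an instance. Apply (C) to the heavy intervals of length $w$ in time order. At most $\iota\sqrt{W/w}$ of them lie in $Q$. Hence the sum of $F(|J|)$ over all heavy $J\subseteq Q$ is $\lesssim F(W)$.

Let $I$ be the intersection of $Q$ with an anchored piece. Split it into maximal dyadic intervals of length at most $w^*$. Apart from the largest permitted length, each length occurs at most twice. So their $F$-values sum to $O(F(|I|)+\varepsilon|I|)$. Bound $F(|I|)$ by $F(W)$ for the first piece, and by $\varepsilon|I|+v^*SA/\varepsilon$ for the others. The total is $O(F(W)+\alpha(Q))$.

Now halve heavy intervals until none is left. Each halving of $J$ adds at most $F(|J|)$ to the sum of $F$-values. The final intervals are disjoint and not heavy, and summing over them proves the lemma. ∎

### D.3 Fresh instances

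Fix a slow instance and a set of steps that it controls. A *minorant* on that set is a sequence $\underline u_t\in\mathcal N_2$, determined at the time $\tau$ of its slow piece, such that at the anchored steps of the set
$$0\le u^+_t(z)-\underline u_t(z)\le12\,(b_{2,t}(z)+\beta_2^*)\,\bar\sigma_z\qquad\text{for all }z.\tag{7}$$
We use two minorants.

- Before any slow alarm, $u_t^\circ(z)=\operatorname{clip}(\Pi_{2,t}(z)-6\beta_2^*\bar\sigma_z)$ is one, by Proposition 1.
- While the slow instance is fresh, the truth $u_t$ is one, by Lemma 1(b).

Given a minorant and a fast block, define
$$\underline\rho_t=\min\big\{\rho(x,\underline u_t):x\in\mathcal N_1,\ \|x(z)-\Pi_{1,t}(z)\|_z\le6\beta_1^*\ \forall z\big\}.$$
By the planning rules, $u_t^+\le\tilde u\le u_t^++2\gamma$. Also, the planning region contains every point of $\mathcal N_1$ within $6b_{1,t}$ of $\hat\theta_t$. By Proposition 1 and convexity, it contains a point within $6\beta_1^*$ of $\Pi_{1,t}$. So at anchored steps given to the block before its alarm,
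$$\tilde\rho_t\ge\underline\rho_t.\tag{8}$$

**Lemma 6.** *Let $U$ be an initial segment of the steps that an instance of length $w$ controls while it is fresh.*

(a) *For a slow instance, $\sum_U\xi_{2,t}\lesssim F_2(w)$.*

(b) *For a fast instance, $\sum_U(\tilde\rho_t-y_t-u_t^+(z_t))\lesssim F_1(w)$.*

(c) *For a fast instance, suppose its block has no alarm up to the end of $U$, and $\underline u$ is a minorant on $U$. Then $\sum_U(\rho(\theta_t,\underline u_t)-\underline\rho_t)\lesssim F_1(w)$.*

*Proof.* (a) The sum equals $\sum_U(u_t^+-u_t)(z_t)+\mathbb X(\bar h)$, and $u_t^+-u_t\le7b_{2,t}\bar\sigma$. By (I2), Lemmas 1(a) and 2(a), and Cauchy–Schwarz,
$$\sum_Ub_{2,t}(z_t)\bar\sigma_{z_t}\lesssim F_2(w),\qquad|\mathbb X(\bar h)|\lesssim F_2(w).\tag{9}$$

(b) We first count the plans caused by each rule.

- Rule 1 causes $\lesssim\sqrt w/d$, by (I2).
- Rule 2 causes $\lesssim SA$, by Lemma 1(a).
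- Between revisions, $u_t^+(z)$ is a monotone function of a polynomial, with range of length at most $2\zeta$. Its total variation is therefore $\lesssim\zeta$, whether or not the parent is fresh. So rule 3 causes $\lesssim SA\zeta/\gamma$.
- Without a revision, rule 4 requires some $\theta_t(z)$ to move by more than $b_{1,t}(z)\ge\gamma$ in $\|\cdot\|_z$. In a calm interval, this happens at most $\zeta/\gamma$ times.

Since $w\ge d^2SA$, the total is $M\lesssim F_1(w)/d$. As $F_1(w)\le\zeta w$, Lemma 2(b) applies.

The plan satisfies $\|\tilde x(z)-\theta_t(z)\|_z\le13b_{1,t}(z)$. Sum (1) with $\Delta_t=0$. The quantity in (b) is at most
$$2\gamma w+13\sum_Ub_{1,t}(z_t)\sigma_{z_t}(g_t)+|\mathbb X(g)|\lesssim F_1(w),$$
by Cauchy–Schwarz and Lemma 1(a).

(c) At each planning time $t'$, define a pessimistic candidate. Let
$$u^-=\operatorname{clip}\big(u^+_{t'}-\gamma-12(b_{2,t'}+\beta_2^*)\bar\sigma\big),$$
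and let $x^-$ minimize $\rho(\cdot,u^-)$ over the points of $\mathcal N_1$ within $15b_{1,t'}$ of $\hat\theta_{t'}$.

Throughout the run, $\underline u_t\ge u^-$ by (7). By Proposition 1 and $b_{1,t}\ge\beta_1^*$, the set defining $\underline\rho_t$ lies in the set defining $x^-$. The planning region contains $\theta_t$. Hence
$$\rho(\theta_t,\underline u_t)-\underline\rho_t\le\tilde\rho_t-\rho(x^-,u^-).$$
We have $\|x^-(z)-\theta_t(z)\|_z\le19b_{1,t}(z)$. So (1), $\Delta_t\ge0$ and Lemma 2(b) give
$$\sum_U\big(y_t+u^-(z_t)-\rho(x^-,u^-)\big)\lesssim F_1(w).$$
In view of (b), it remains to bound
$$\sum_U(u_t^+-u^-)(z_t)\le2\gamma w+12\Big(\sum_U(b_{2,t}(z_t)+\beta_2^*)^2\Big)^{1/2}\Big(\sum_U\bar\sigma_{z_t}^2\Big)^{1/2}.$$
There is no parent-uncertainty alarm, so $\sum_Ub_{2,t}(z_t)^2\le SA/d$. Since $w\le w_1^*$, we also have $w(\beta_2^*)^2\le L^2SA/d$. Lemma 2(a) gives $\sum_U\bar\sigma_{z_t}^2\lesssim dw$. The factors of $d$ cancel, and the bound is $\lesssim F_1(w)$. ∎

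The factors hidden in parts (a) and (b) do not depend on $\Gamma$. Sum these parts over instances using (I1), add the reward noise, and choose $C_2$ so that $\Gamma$ exceeds the resulting factor. Together with Lemma 1(b), this gives:

**(Q)** A block with $W\le w^*$ whose executed steps lie in one anchored piece raises no inconsistency or over-prediction alarm.

### D.4 The rounds of a slow instance

**Lemma 7.** *Let $J$ be a slow instance of length $w$, with $d\le d^*$. Let $Q$ be an executed initial segment of $J$, and let $U$ be the steps of $Q$ that $J$ controls. Let $\underline u$ be either of the two minorants, valid on $U$. Put $\rho_t^\dagger=\rho(\theta_t,\underline u_t)$ at anchored steps and $\rho_t^\dagger=\rho_t^*$ at stale steps. Then*
$$\sum_U\big(\rho_t^\dagger-y_t-u_t^+(z_t)\big)\lesssim F_2(w)+\varepsilon w+\alpha_1(Q)+\Sigma(Q).$$

*Proof.* **One round.** Consider round $j'$. An idle step has $\bar\Delta_t=0$ and contributes at most $3$. The alarm step contributes $O(d)$. Together they contribute $O(F_1(W_{j'}))$.

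On the other steps, the summand is
$$(\rho_t^\dagger-\tilde\rho_t)+\xi_{1,t}+(R_t-r_t(z_t)).$$
The last two terms sum to $\lesssim F_1(W_{j'})$, because no alarm has occurred. The first is at most $2$ at a stale step. At an anchored step, (8) bounds it by $\phi_t=\rho(\theta_t,\underline u_t)-\underline\rho_t$.

Set $\phi_t=0$ at stale steps, and at steps that the slow and check coins do not assign to $J$. Given those coins, $\phi_t$ is determined at the time $\tau$ of its fast piece, since fast pieces refine slow pieces. Lemma 6(c), summed over sub-instances by (I1), verifies the hypothesis of Lemma 5 with $\alpha'=0$ on the part of the block that lies in $Q$ and precedes its alarm. If $n$ rounds begin in $Q$, the total is therefore
$$\lesssim\sum_{j'\le n}F_1(W_{j'})+\alpha_1(Q)+\Sigma(Q).$$
The first sum is at most $4nF_1(W_n)$.

**The number of rounds.** A round $j'$ that runs its full length has more than $w/(2j')$ steps. If $n'$ rounds do not run their full length within $Q$, then $\sum_{j'=n'+1}^n1/(2j')\le1$. Hence
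$$n\le8(n'+1).\tag{10}$$
By (Q), a round that ends early and is not the last has one of four properties:

1. its index is at most $w/w_1^*$;
2. it contains a fast breakpoint;
3. it raises a parent-uncertainty alarm, which happens $\lesssim d$ times by Lemma 1(a);
4. it consists of stale steps.

Each round of the fourth kind contains at least $F_1(W_n)$ stale steps, because of its idle phase. If there are at least $(n'+1)/2$ such rounds, then $nF_1(W_n)\le16\Sigma(Q)$.

Otherwise $n\lesssim d+\nu_1(Q)+w/w_1^*$. We have $w_{\min,1}\le(w/d)\wedge w_1^*$, and so
$$nF_1(W_n)\le nF_1(w_{\min,1})+\sqrt{SAwn}\lesssim\sqrt{dSAw}+\varepsilon w+SA\,\nu_1(Q)/\varepsilon.\qquad∎$$

### D.5 Slow audits

**Lemma 8.** *Let $J$ be a slow instance of length $w\le w_2^*$ that lies in one anchored slow piece and is executed in full before any slow alarm. Let $U$ be the steps it controls. Then*
$$\sum_U\big(\rho_t^*-\rho(\theta_t,u_t^\circ)\big)\lesssim F_2(w)+\alpha_1(J).$$

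*Proof.* Lemma 7, with the minorant $u_t$, gives
$$\sum_U(\rho_t^*-y_t-u_t^+(z_t))\lesssim F_2(w)+\alpha_1(J).\tag{11}$$
Let $\gamma'=F_2(w)/w$. Split $U$ into runs, with $t'$ denoting the start of the current run. Begin a new run after each interruption, at each revision, and whenever $2d|\theta_t-\theta_{t'}|>\gamma'$. The number of runs is
$$M\lesssim\sqrt w/d+SA+\zeta/\gamma'\lesssim F_2(w)/d .$$
On each run use the candidate $(\theta_{t'},u^-)$, where $u^-=\operatorname{clip}(u_{t'}-\gamma'-13b_{2,t'}\bar\sigma)$.

By Proposition 1 and Lemma 1(b), $u_t^\circ\ge u_t-13b_{2,t}\bar\sigma$. Thus $u_t^\circ\ge u^-$. Replacing $\theta_{t'}$ by $\theta_t$ changes each backup by at most $\gamma'$, so
$$\rho(\theta_t,u_t^\circ)\ge\rho(\theta_{t'},u^-)-\gamma'.$$
By (1) and Lemma 2(a),
$$\sum_U\big(y_t+u^-(z_t)-\rho(\theta_t,u_t^\circ)\big)\le2\gamma'w+|\mathbb X(h)|+|\mathbb X(\bar h)|\lesssim F_2(w).$$
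Finally, $u_t^+-u^-\le2\gamma'+20b_{2,t}\bar\sigma$, which sums to $\lesssim F_2(w)$ along $U$ by (9). Add these two bounds to (11). ∎

### D.6 Finalizing the Proof

**The number of epochs.** Consider a non-last epoch with $j>T/w_2^*$ that contains no slow breakpoint. By Lemma 4, it is anchored and passes its checks. Either its block is a single cell, or $W\le w_2^*$ and (Q) applies. In both cases it runs its full length, which exceeds $T/(2j)$. The argument for (10) now bounds the number of epochs by
$$n=O(T/w_2^*)=O\big(\varepsilon^2T/(DSA)\big).$$

**Discarded steps.** Charge regret $1$ to every step counted in Lemma 4. Since also $N_c\le\varepsilon^2T/(DSA)$, this charge is within (6).

**Remaining steps.** Take an epoch with $d\le d^*$ and more than one cell, so that $W\le T/j$. Let $Q$ be the part of its slow block before the last executed cell. It contains no slow alarm. Define $\rho_t^\dagger$ from the minorant $u^\circ$. At each non-check step of $Q$,
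$$\rho_t^*-r_t(z_t)=\underbrace{\rho_t^*-\rho_t^\dagger}_{(\mathrm i)}+\underbrace{\rho_t^\dagger-y_t-u_t^+(z_t)}_{(\mathrm{ii})}+\underbrace{\xi_{2,t}}_{(\mathrm{iii})}.$$

- For (i), let $\phi_t=\rho_t^*-\rho_t^\dagger$ outside checks and $\phi_t=0$ in checks. Lemma 8, summed over sub-instances, verifies the hypothesis of Lemma 5 with $\alpha'=\alpha_1$. The sum is $\lesssim F_2(W)+\alpha_2(Q)+\alpha_1(Q)$.
- For (ii), sum Lemma 7 over the slow instances. Use (I1) and the fact that instances of equal length are disjoint. The sum is $\lesssim F_2(W)+\varepsilon W+\alpha_1(Q)+\Sigma(Q)$.
- The sum of (iii) is at most $\Gamma F_2(W)$.

Over these epochs, $\sum F_2(W)\lesssim\sqrt{DSAnT}\lesssim\varepsilon T$ and $\sum W\lesssim T$. The sets $Q$ are disjoint, so the $\alpha$-terms total $O(\varepsilon T)$. Lemma 4 bounds the stale steps. This proves (6).

**The remainder.** Let $\Psi=D^8S^6A(1+B)$. If $\Psi>T$, the theorem is trivial, so assume $\Psi\le T$. A greedy partition gives $E_N^r,E_N^p\le B/N$. Hence
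$$\varepsilon\lesssim(D^2SAB/T)^{1/3}+\sqrt{DSAN_c/T}.$$
Since $c^*N_c\lesssim\Psi$, we get
$$D^4S^3\varepsilon^2T\lesssim\Psi^{2/3}T^{1/3}+\Psi\lesssim\sqrt{\Psi T}.$$
Both $\sqrt{c^*N_cT}$ and $\sqrt{DSAN_cT}$ are also $\lesssim\sqrt{\Psi T}$. So (6) is $\lesssim\mathsf G_r+\mathsf G_p+\sqrt{\Psi T}$. ∎

## Appendix E: Proof of Corollary 1

Let $f_t$ be $r_t$ or $p_t$, with the norm used in its budget $V=B^{(k)}$. Split $[T]$ into at most $2N$ intervals $[a,b]$ with
$$b-a\le T/N,\qquad\sum_{i=a}^{b-k}\|\nabla^kf_i\|\le V/(NT^{k-1}).$$
This is done by refining a greedy partition with an equally spaced one. Let $P$, of degree less than $k$, interpolate $f$ at the first $k$ points of $[a,b]$, or at all points if there are fewer. The discrete Taylor formula is
$$f_t-P(t)=\sum_{i=a}^{t-k}\binom{t-1-i}{k-1}\nabla^kf_i .$$
The coefficients are nondecreasing in $t$ and at most $(T/N)^{k-1}$. So both the maximum and the total variation of $f-P$ on $[a,b]$ are at most $V/N^k$. In particular, $E_{2N}\le V/N^k$.

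Let $v=1$ for rewards and $v=D$ for transitions. Choosing $N=1\vee\lceil(vV^2T/(SA))^{1/(2k+1)}\rceil$ gives
$$\mathsf G=O\big(\mathsf R_k(V,v)+\sqrt{vSAT}\big).$$
This proves the first claim.

For the second, choose $N=1\vee\lceil V^{1/k}\rceil$. On each interval, $f-P$ has variation at most $1$ and $\|P\|\le2$. Lagrange interpolation at $k$ nearly equally spaced integers shows that $P$ has variation at most a constant depending on $k$. Each jump between intervals is at most $2$. Summing over the intervals gives the claim. ∎

## Appendix F: Proof of Theorem 2

The construction combines the two-state example of Jaksch et al. (2010) with smooth bumps in time, as used for bandits by Jia et al. (2023).

**The MDP.** Let $\eta=5/D$. Arrange $S-1$ states in a binary tree of depth at most $\log_2S$, and call the last state $\top$. At a tree node, every action leads to $\top$ with probability $\eta$. Otherwise, two actions move to the children, or stay if the child is missing, and the other $A-2$ actions are *loops* that stay. From $\top$, every action leads to the root with probability $\eta$ and otherwise stays. The DM starts at the root. There are $n_0=(S-1)(A-2)\ge SA/6$ loops.

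A descent from the root to a chosen node succeeds with probability at least $3/4$. The root can be reached from anywhere in expected time at most $2/\eta$. So the diameter is at most $\frac43(2/\eta+\log_2S)\le D$, without using loops.

**The drift.** Put $w_0=(T^{2k}SA/(vV^2))^{1/(2k+1)}$. Then $\mathsf R_k(V,v)=T\sqrt{vSA/w_0}$, and the hypothesis says $vSA\le w_0\le T$. Let $w=\lceil w_0\rceil$ and $\epsilon=c\sqrt{SA/(vw)}\le c/v$, where $c>0$ is small and depends on $k$.

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Divide time into windows of length $w$. In each complete window $\{t_0+1,\dots,t_0+w\}$, choose a loop $z^*$ uniformly and independently, and set
$$\epsilon_t=\epsilon\,\psi\big((t-t_0-\tfrac12)/w\big).$$
Elsewhere set $\epsilon_t=0$. Then $\sum_t\epsilon_t\ge\epsilon T/6$.

- If $v=1$, all rewards are Bernoulli with mean $1/2$, except that $z^*$ has mean $1/2+\epsilon_t$.
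- If $v=D$, the reward is $\mathbf 1[s_t=\top]$, and $z^*$ leads to $\top$ with probability $\eta+\epsilon_t$.

The relevant budget is at most $2T^k\epsilon\|\psi^{(k)}\|_\infty/w^k\le2c\|\psi^{(k)}\|_\infty V$, which is at most $V$ for small $c$.

**The special loop is rarely played.** Fix a window and the choices in earlier windows. Compare with the law in which this window is unperturbed. Each play of $z^*$ adds at most $4v\epsilon^2$ to the Kullback–Leibler divergence from that law. By Pinsker's and Jensen's inequalities, averaged over $z^*$, each step of the window satisfies
$$\Pr[z_t=z^*]\le\frac1{n_0}+\sqrt{\frac{2v\epsilon^2w}{n_0}}\le\frac1{32}+\sqrt{12}\,c\le\frac1{16}.$$

**The regret.** Consider the policy that descends to the state of $z^*$ and then repeats $z^*$.

If $v=1$, this policy plays $z^*$ at least a quarter of the time. So $\rho_t^*\ge1/2+\epsilon_t/4$, and the expected regret is at least $\frac3{16}\sum_t\epsilon_t$.

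If $v=D$, the policy's mean stay at $\top$ is $1/\eta$. Its mean stay in the tree is at most
$$\frac1\eta-\frac12\Big(\frac1\eta-\frac1{\eta+\epsilon_t}\Big)\le\frac1\eta\Big(1-\frac{\epsilon_t}{4\eta}\Big).$$
Hence $\rho_t^*\ge1/2+\epsilon_t/(16\eta)$. For any algorithm,
$$\mathbb E[R_{t+1}-R_t]=\eta\,\mathbb E[1-2R_t]+\epsilon_t\Pr[z_t=z^*],$$
where $R_{T+1}=\mathbf 1[s_{T+1}=\top]$. Summing and using $R_1=0$ gives $\mathbb E\sum_t(R_t-1/2)\le\sum_t\epsilon_t/(32\eta)$. The expected regret is therefore at least $\sum_t\epsilon_t/(32\eta)$.

In both cases, the regret averaged over the random loops is $\Omega(v\epsilon T)$, which is at least $c_k\mathsf R_k(V,v)$. Some fixed choice of loops attains this average. ∎
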